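\documentclass[british]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{babel}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Ih}{\widehat{\mathcal{I}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Jump}{\mathcal{J}}
\newcommand{\Kink}{\mathcal{K}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\clip}{clip}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Higher-order Monte Carlo for integrands with unknown jumps and kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal root mean square error for integrating a $\mathcal{C}^r$ function
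over $[0,1]^s$ from $n$ evaluations is of order $n^{-1/2-r/s}$. We determine
what remains of this rate, for $s\geq2$, when the integrand is assembled from
$\mathcal{C}^r$ pieces of bounded norm and the places where the pieces meet are
unknown. If it may jump across a fixed number (at least two) of $\mathcal{C}^r$
graphs of bounded norm, the minimax error is of order $n^{-1/2-r/s}+n^{-1}$.
Unknown jumps therefore leave the rate unchanged exactly when $r\leq s/2$. If it
is a $\mathcal{C}^{m-1}$ selection of a fixed and sufficiently large number of
pieces, with $1\leq m<r$ and no assumption on the switching set, the minimax
error is of order $n^{-1/2-r/s}+n^{-1-m/s}$, up to a factor $(\log n)^{3/2}$ when
$r=m+s/2$. Both upper bounds come from a theorem that involves no smoothness.
Any uniformly bounded class whose $L_1$ bracketing entropy at scale $v$ is
$\mathcal{O}(v^{-\gamma})$ can be integrated at rate $n^{-1/2-1/\gamma}$ if
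$\gamma>2$, $n^{-1}(\log n)^{3/2}$ if $\gamma=2$, and $n^{-1}$ if $\gamma<2$, and
none of these rates can be improved under this assumption alone. The estimators
are adaptive and unbiased. Their cost is measured by the number of evaluations
only.
\end{abstract}

\section{Introduction}

\subsection{Background}

We study the estimation of $\I(f):=\int_{[0,1]^s}f(u)\,\mathrm{d}u$ when $f$ is a
black box that may be evaluated at $n$ points. For $f\in\mathcal{C}^r([0,1]^s)$
the problem is well understood. Bakhvalov \cite{bakhvalov} showed that the best
possible root mean square error (RMSE) is of order $n^{-1/2-r/s}$; see also
\cite{novak}. Haber \cite{haber1,haber2} reached this rate with stratified
unbiased estimators for $r\in\{1,2\}$, and Chopin and Gerber \cite{cg} did so for
every $r$, by combining cubic stratification with numerical derivatives.

These results need $f$ to be smooth on the whole cube. A single threshold,
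maximum or absolute value in the definition of $f$ breaks this assumption, and
such operations are common in option payoffs, failure probabilities and
truncated likelihoods. The loss is large. If $f$ jumps across a curved
hypersurface, about $n^{1-1/s}$ of the $n$ strata contain a jump, and the usual
bound on the RMSE of a stratified estimator becomes $n^{-1/2-1/(2s)}$, however
smooth the pieces are. For scrambled nets, He and Wang \cite{hewang} obtain the
rate $n^{-1/2-1/(4s-2)+\varepsilon}$.

Higher orders have been recovered in special situations. Preintegration
\cite{gkls} removes a kink or a jump when the switching function is known and
monotone in one variable. For $s=1$, Plaskota and Wasilkowski \cite{pw} locate
unknown singular points adaptively, and show that this cannot restore the
worst-case rate when there are several of them. For $s\geq2$ there are numerical
methods for locating a discontinuity \cite{gm} and for correcting an
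approximation near a singular set \cite{al}. The volume of a set with a smooth
boundary has been studied for non-adaptive designs \cite{kt,gayraud}, and that of
a convex body for adaptive ones \cite{cag}. We are not aware of a published
result giving the optimal Monte Carlo rate for multivariate piecewise
$\mathcal{C}^r$ functions whose pieces are unknown.

\subsection{Motivation and plan}

Our aim is to find out when the rate $n^{-1/2-r/s}$ survives unknown
singularities, and what replaces it otherwise.

Section~\ref{sec:entropy} constructs an unbiased estimator whose error is
controlled by the $L_1$ bracketing entropy of the class of integrands, and shows
that the resulting bound is sharp (Theorem~\ref{thm:entropy} and
Proposition~\ref{prop:sharp}). In particular, when $r<s/2$, Bakhvalov's rate is
attainable on every uniformly bounded class whose bracketing entropy is no larger
in order than that of a ball of $\mathcal{C}^r([0,1]^s)$.

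Section~\ref{sec:jumps} treats functions with $\mathcal{C}^r$ pieces separated by
$M\geq2$ unknown graphs of class $\mathcal{C}^\rho$, all with bounded norms. The
graphs may cross or touch, and the jumps may be arbitrarily small. The minimax
RMSE is of order
\[
n^{-1/2-r/s}+n^{-1/2-\rho/(s-1)}+n^{-1},
\]
except that our bounds differ by a factor $(\log n)^{3/2}$ when
$\rho=(s-1)/2<r$ (Theorem~\ref{thm:jumps}). When $\rho\leq r$, non-adaptive
estimators are polynomially worse.

Section~\ref{sec:kinks} treats functions of class $\mathcal{C}^{m-1}$,
$1\leq m<r$, which agree at each point with one of $M$ functions of bounded
$\mathcal{C}^r$ norm. Nothing is assumed about the set where they switch. For $M$
large enough the minimax RMSE is of order
\[
n^{-1/2-r/s}+n^{-1-m/s},
\]
with the same logarithmic gap when $r=m+s/2$ (Theorem~\ref{thm:kinks}).

Section~\ref{sec:pract} shows that $r$, $\rho$ and $M$ need not be known, at the
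price of a logarithmic factor. Section~\ref{sec:future} lists open questions, and
the longer proofs are in Appendix~\ref{app}. All the results concern the number
of evaluations of $f$. We make no claim about arithmetic cost, nor about the
dependence of the constants on $s$.

\subsection{Connection with function approximation}

The classical route to higher orders is to build an approximation of $f$ and to
apply crude Monte Carlo to the residual; see \cite[Section~1.3]{cg}. The RMSE is
then governed by $n^{-1/2}$ times an $L_2$ approximation error. This is wasteful
in the presence of jumps, since misplacing a jump by $v$ creates an error $v$ in
$L_1$ but $\sqrt v$ in $L_2$. Importance sampling would recover the $L_1$ error if
we knew where the residual is large. We cannot know this, because a thin piece of
$f$ may have escaped all the evaluations.

We use instead a nested sequence of envelopes for $f$, each of which is allowed
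to be wrong. Each envelope is fitted on points sampled inside the previous one,
and the part of $f$ that it cuts off is estimated with fresh points. An error
made at a given level is thus paid for at the scale of that level only.

The ingredients are known separately. Chaining with brackets comes from empirical
process theory \cite{ossiander,vdvw}, and telescoping with a separate sample size
at each level is the multilevel method \cite{heinrich,giles}. Sampling in a
region of uncertainty is standard in active learning \cite{cal}, and the error of
a consistent hypothesis is bounded by the `Occam' argument of \cite{behw}.
Correcting an estimated set with a second sample goes back to \cite{kt,gayraud},
and sampling between an inner and an outer approximation is used in \cite{cag}.
Our lower bounds follow Bakhvalov's method.

\subsection{Notation regarding estimators and brackets}

Throughout, $s\geq2$, and functions are Borel measurable and defined everywhere.
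An \emph{estimator with $n$ evaluations} picks at most $n$ points one after the
other and then returns a number. Each point, and the output, is a measurable
function of a random seed and of the values of $f$ already seen. The estimator is
\emph{non-adaptive} if the points depend on the seed only. It is \emph{unbiased}
if its expectation is $\I(f)$ for every integrable $f$. The minimax RMSE over a
class $\F$ is
\[
e_n(\F):=\inf_{\Ih}\,\sup_{f\in\F}\,\E\big[|\Ih(f)-\I(f)|^2\big]^{1/2},
\]
where the infimum is over all estimators with $n$ evaluations, biased or not.

A \emph{bracket} $[L,U]$ is a pair of integrable functions with $L\leq U$. Its
\emph{size} is $\I(U-L)$, and it \emph{contains} $f$ if $L\leq f\leq U$
everywhere. We write $N(v,\F)$ for the smallest number of brackets of size at
most $v$ such that each $f\in\F$ is contained in one of them. The bracketing
entropy of $\F$ is $\log N(v,\F)$.

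The smoothness parameters $r$, $\rho$ and $m$ are integers. We let
$\|g\|_{\mathcal{C}^r}:=\max_{|\alpha|\leq r}\|D^\alpha g\|_\infty$ and denote by
$\Ball^r$ the unit ball of $\mathcal{C}^r([0,1]^s)$ for this norm. We write
$\osc_E g:=\sup_E g-\inf_E g$. The positive constants $c$ and $C$ may change from
line to line. They depend on $s$ and on the parameters of the class under study,
but not on $n$, $f$ or the scale $v$.

\subsection{Notation related to stratification}

A \emph{dyadic cube} of side $h\in\{1,1/2,1/4,\dots\}$ is one of the $h^{-s}$
closed cubes of the regular subdivision of $[0,1]^s$. Given an integer $p\geq1$
and a power of two $k$, the \emph{pilot grid} is the set of centres of the
$(pk)^s$ cubes of side $1/(pk)$. Each dyadic cube $q$ of side $1/k$ contains a
tensor grid $G_q$ of $p^s$ pilot points. A polynomial of degree less than $p$
that vanishes on $G_q$ is zero. Hence, by equivalence of norms and scaling, any
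function $\varphi$ and any polynomial $P$ of degree less than $p$ satisfy
\begin{equation}\label{eq:grid}
\sup_q|\varphi|\leq C\Big(\sup_q|\varphi-P|+\max_{G_q}|\varphi|\Big),
\end{equation}
where $C$ depends only on $p$ and $s$.

\section{Integration under an entropy condition}\label{sec:entropy}

\subsection{Preliminaries: clipping}

For $a\leq b$ let $\clip_{a,b}(t):=\max\{a,\min\{t,b\}\}$. This map is
non-decreasing and $1$-Lipschitz, and we apply it pointwise to functions. Given
two brackets $[a,b]$ and $[L,U]$, set
\[
a':=\clip_{a,b}(L),\qquad b':=\clip_{a,b}(U).
\]
Then $a\leq a'\leq b'\leq b$ and $b'-a'\leq U-L$. Moreover, for any $f$,
\begin{equation}\label{eq:clip}
\big|\clip_{a,b}(f)-\clip_{a',b'}(f)\big|\leq(b-a)\,\ind\{f\notin[L,U]\}.
\end{equation}
Indeed, both clipped values lie in $[a,b]$. At a point where $L\leq f\leq U$,
monotonicity gives $\clip_{a,b}(f)\in[a',b']$. Since
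$\clip_{a',b'}=\clip_{a',b'}\circ\clip_{a,b}$, the two values then coincide.

\subsection{Proposed estimator}\label{sub:estimator}

The estimator is specified by an initial bracket $[a_0,b_0]$ of size at most
$\omega$, a number of levels $J\geq1$, sample sizes $n_1,\dots,n_J\geq1$, and
lists $\mathcal{L}_1,\dots,\mathcal{L}_J$. The list $\mathcal{L}_j$ is a finite
or infinite sequence of brackets of size at most $\omega2^{-j}$, and
$\mathcal{L}_J$ is empty. For $j=1,\dots,J$ we perform the following steps.

\begin{enumerate}
\item Let $w_j:=b_{j-1}-a_{j-1}$ and $V_j:=\I(w_j)$. Evaluate $f$ at $n_j$
independent points $X_{j,i}$ with density $w_j/V_j$.
\item Let $[L_j,U_j]$ be the first bracket of $\mathcal{L}_j$ such that
$L_j\leq f\leq U_j$ at all the points $X_{j,i}$. If there is none, let
$L_j=U_j=0$.
\item Let $a_j:=\clip_{a_{j-1},b_{j-1}}(L_j)$ and
$b_j:=\clip_{a_{j-1},b_{j-1}}(U_j)$.
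\end{enumerate}

By construction $V_j\leq\omega2^{1-j}$ and $a_J=b_J$. Write
$f_j:=\clip_{a_j,b_j}(f)$, so that $f_J=a_J$ is a known function. Once all the
brackets are chosen, we draw fresh independent points $Y_{j,i}$ with density
$w_j/V_j$ and one uniform point $Y_0$, and return
\begin{equation}\label{eq:estimator}
\Ih(f):=\I(a_J)+\sum_{j=1}^J\frac{V_j}{n_j}\sum_{i=1}^{n_j}
\frac{(f_{j-1}-f_j)(Y_{j,i})}{w_j(Y_{j,i})}+(f-f_0)(Y_0).
\end{equation}
If $V_j=0$ we draw no point at level $j$, set $L_j=U_j=0$, and omit the $j$-th
term. The estimator uses at most $1+2\sum_jn_j$ evaluations of $f$. Its last term
is zero when $[a_0,b_0]$ contains $f$, and serves only to make it unbiased in all
cases.

\subsection{Error bounds}

Let $\nu_j(f)$ be the position in $\mathcal{L}_j$ of the first bracket that
contains $f$, with $\nu_j(f)=\infty$ if there is none.

\begin{lemma}\label{lem:var}
The estimator \eqref{eq:estimator} is unbiased. If $[a_0,b_0]$ contains $f$, then
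\begin{equation}\label{eq:var}
\var\big(\Ih(f)\big)\leq\omega^2\sum_{j=1}^J\frac{4^{1-j}}{n_j}
\min\Big\{1,\frac{1+\log\nu_j(f)}{n_j}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on all the $X_{j,i}$. By \eqref{eq:clip}, $f_{j-1}-f_j$ vanishes where
$w_j$ does. The conditional expectation of $\Ih(f)$ is therefore
\[
\I(f_J)+\sum_{j=1}^J\I(f_{j-1}-f_j)+\I(f-f_0)=\I(f).
\]
The first two terms of \eqref{eq:estimator} are bounded and the last one is
integrable, so the estimator is unbiased.

Now let $[a_0,b_0]$ contain $f$. Let $\pi_j$ be the probability of the set
$\{f\notin[L_j,U_j]\}$ under the density $w_j/V_j$. The $Y_{j,i}$ are
conditionally independent, so \eqref{eq:clip} bounds the conditional variance by
$\sum_jV_j^2\pi_j/n_j$. As the conditional mean is constant, it only remains to
bound $\E[\pi_j]$, which is at most one.

Suppose that $\nu_j(f)<\infty$ and condition on the levels before $j$. The
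selected bracket is among the first $\nu_j(f)$ of the list. A given bracket that
misses $f$ with probability greater than $t$ passes the test of Step~2 with
probability at most $e^{-tn_j}$. Thus
$\P(\pi_j>t)\leq\min\{1,\nu_j(f)e^{-tn_j}\}$, and integrating over $t>0$ gives
$\E[\pi_j]\leq(1+\log\nu_j(f))/n_j$.
\end{proof}

For $\gamma>0$ define
\[
\varepsilon_\gamma(n):=
\begin{cases}
n^{-1/2-1/\gamma}&\text{if }\gamma>2,\\
n^{-1}(\log n)^{3/2}&\text{if }\gamma=2,\\
n^{-1}&\text{if }\gamma<2.
\end{cases}
\]

\begin{thm}\label{thm:entropy}
Let $\gamma,A,\omega>0$ and $\delta\in[0,1]$. Assume that one bracket of size at
most $\omega$ contains every $f\in\F$, and that
\begin{equation}\label{eq:entropy}
\log N(\omega v,\F)\leq Av^{-\gamma}
\quad\text{for all }v\in(0,1]\text{ with }v\geq\delta.
\end{equation}
There exist $C$ and $n_0$, depending only on $A$ and $\gamma$, such that for
$n\geq n_0$ the unbiased estimator \eqref{eq:estimator} can be specified so that
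it uses at most $n$ evaluations and
\[
\sup_{f\in\F}\E\big[|\Ih(f)-\I(f)|^2\big]^{1/2}
\leq C\omega\big(\delta n^{-1/2}+\varepsilon_\gamma(n)\big).
\]
\end{thm}

\begin{proof}
Let $\delta':=\max\{\delta,n^{-1/\gamma}\}$ and let $J\geq1$ be the smallest
integer with $2^{-J}<\delta'$. Then $2^{J-1}\leq n^{1/\gamma}$. For $j<J$, take
for $\mathcal{L}_j$ a covering given by \eqref{eq:entropy} with $v=2^{-j}$, so
that $1+\log\nu_j(f)\leq(1+A)2^{\gamma j}$ for $f\in\F$. Set
\[
S:=\sum_{j=1}^{J-1}2^{(\gamma-2)j/3},\qquad
n_j:=\Big\lceil\frac{n\,2^{(\gamma-2)j/3}}{8S}\Big\rceil\quad(j<J),\qquad
n_J:=\Big\lceil\frac n8\Big\rceil.
\]
The number of evaluations is at most $1+n/2+2J$, which is at most $n$ for $n$
large. Lemma~\ref{lem:var} gives
\[
\var\big(\Ih(f)\big)\leq C\omega^2\Big(\frac{S^3}{n^2}+\frac{\delta'^2}{n}\Big).
\]
We have $S^3\leq C2^{(\gamma-2)J}\leq Cn^{1-2/\gamma}$ if $\gamma>2$,
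$S^3\leq C(\log n)^3$ if $\gamma=2$, and $S^3\leq C$ if $\gamma<2$. In each case
$S^3/n^2\leq C\varepsilon_\gamma(n)^2$. Finally,
$\delta'^2/n\leq\delta^2/n+\varepsilon_\gamma(n)^2$ for $n\geq3$.
\end{proof}

\begin{remark}
The proof uses no property of the cube or of Lebesgue measure.
Theorem~\ref{thm:entropy} therefore holds for integration with respect to any
known probability measure, with bracket sizes measured accordingly.
\end{remark}

\subsection{Lower bounds}

Our lower bounds for adaptive estimators all rest on the next lemma, proved in
Appendix~\ref{app:lower}. It is Bakhvalov's argument, except that the location of
each perturbation is hidden as well as its sign.

\begin{lemma}\label{lem:lower}
Let $S_{i,z}$, for $1\leq i\leq G$ and $1\leq z\leq K_i$, be pairwise disjoint
subsets of $[0,1]^s$, called the sites of group $i$. On each $S_{i,z}$ let
$f^+_{i,z}$ and $f^-_{i,z}$ be two functions whose integrals differ by $2d_i$.
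Let $f^\circ$ be integrable. Assume that $\F$ contains every function obtained by
choosing one site and one sign in each group, and replacing $f^\circ$ by the
corresponding $f^\pm_{i,z}$ on the chosen sites. Then
\[
e_n(\F)^2\geq\frac12\sum_{i=1}^Gd_i^2-2n\max_i\frac{d_i^2}{K_i}.
\]
In particular, if $d_i=d$ and $K_i=K$ for all $i$, and $GK\geq8n$, then
$e_n(\F)\geq d\sqrt G/2$.
\end{lemma}

It implies that Theorem~\ref{thm:entropy} cannot be improved in general, even in
its logarithmic factor. The proof is in Appendix~\ref{app:sharp}.

\begin{prop}\label{prop:sharp}
For each $\gamma>0$ there exist $A,c>0$ with the following property. For every
$n$ large enough there is a class $\F_n$ that satisfies the assumptions of
Theorem~\ref{thm:entropy} with $\omega=2$ and $\delta=0$, and such that
$e_n(\F_n)\geq c\,\varepsilon_\gamma(n)$.
\end{prop}

\section{Integration of functions with jumps}\label{sec:jumps}

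\subsection{Principle}\label{sub:pilot}

Let $r,\rho,M\geq1$ and $\kappa\geq1$. Write $u_{-j}$ for the vector $u$ without
its $j$-th coordinate. The class $\Jump=\Jump(r,\rho,M,\kappa)$ consists of the
functions
\[
f(u)=g_{\sigma(u)}(u),\qquad
\sigma(u):=\big(\ind\{u_{j_i}<\psi_i(u_{-j_i})\}\big)_{i=1}^M,
\]
where $g_\sigma\in\Ball^r$ for each $\sigma\in\{0,1\}^M$, and where
$j_i\in\{1,\dots,s\}$ and $\psi_i\in\mathcal{C}^\rho([0,1]^{s-1})$ with
$\|\psi_i\|_{\mathcal{C}^\rho}\leq\kappa$. The pieces $g_\sigma$, the directions
$j_i$ and the functions $\psi_i$ are all unknown. An evaluation returns $f(u)$
and does not reveal $\sigma(u)$.

Theorem~\ref{thm:entropy} applies to $\Jump$ directly, but it would lose a
logarithmic factor at $r=s/2$. We avoid this loss by starting, as in \cite{cg},
with evaluations on a regular grid. The step has two integer parameters, which
in this section are $p=r$ and $m=0$.

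Let $k$ be the largest power of two such that $(pk)^s\leq n/2$, so that $k$ is of
order $n^{1/s}$. We evaluate $f$ on the pilot grid and round the values down to
multiples of $k^{-m-s}$. The members of the class that produce given rounded
values form a \emph{fibre}. There are finitely many fibres, so no measurability
issue arises. We then run the estimator of Theorem~\ref{thm:entropy}, with
$\lfloor n/2\rfloor$ evaluations, for the observed fibre. If the rounded values
match no member of the class, we use crude Monte Carlo. Since the pilot step is
deterministic, this \emph{two-stage estimator} is unbiased. We set
\begin{equation}\label{eq:delta}
\delta:=k^{-\min\{r-m,\,s\}}.
\end{equation}

Away from the graphs, the pilot values already determine $f$ accurately. The
entropy of a fibre is therefore that of an $(s-1)$-dimensional problem. The next
lemma, proved in Appendix~\ref{app:jumps}, makes this precise.

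\begin{lemma}\label{lem:jumps}
There is a constant $C$ such that the following holds.
\begin{enumerate}
\item Each fibre $\F$ of $\Jump$ satisfies
$\log N(Cv,\F)\leq Cv^{-(s-1)/\min\{r,\rho\}}$ for $v\in[\delta,1]$.
\item The whole class satisfies
$\log N(Cv,\Jump)\leq Cv^{-\max\{s/r,\,(s-1)/\rho\}}$ for $v\in(0,1]$.
\end{enumerate}
\end{lemma}

\subsection{Error bounds}

\begin{thm}\label{thm:jumps}
Let $s\geq2$, $r,\rho\geq1$, $M\geq2$, $\kappa\geq1$ and
\[
R_n:=n^{-1/2-r/s}+n^{-1/2-\rho/(s-1)}+n^{-1}.
\]
Unless $\rho=(s-1)/2<r$, we have $cR_n\leq e_n(\Jump)\leq CR_n$ for all $n$ large
enough. If $\rho=(s-1)/2<r$, the same holds with the upper bound multiplied by
$(\log n)^{3/2}$. The upper bounds are achieved by the unbiased two-stage
estimator.
\end{thm}

\begin{proof}
\emph{Upper bound.} The bracket $[-1,1]$ contains every $f\in\Jump$. By
Lemma~\ref{lem:jumps}, Theorem~\ref{thm:entropy} applies to each fibre with
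$\omega=C$ and $\gamma=(s-1)/\min\{r,\rho\}$. By \eqref{eq:delta},
$\delta n^{-1/2}\leq CR_n$. If $\gamma\neq2$, then
\[
\varepsilon_\gamma(n)=\max\big\{n^{-1/2-\min\{r,\rho\}/(s-1)},\,n^{-1}\big\}\leq R_n.
\]
If $\gamma=2$ and $r\leq\rho$, then $r=(s-1)/2<s/2$ and
$\varepsilon_2(n)\leq Cn^{-1/2-r/s}$. The remaining case is $\rho=(s-1)/2<r$,
where $\varepsilon_2(n)\leq(\log n)^{3/2}R_n$.

\emph{Lower bound.} We apply the last statement of Lemma~\ref{lem:lower} three
times. Let $\theta$ be a non-zero smooth function with values in $[0,1]$ and
compact support in the open unit cube of the relevant dimension. When $1/h$ is an
integer, let $\theta_i$ be its rescaled copy on the $i$-th open cube of the
regular subdivision of side $h$.

First take $h$ with $8n\leq h^{-s}\leq Cn$. For $c$ small enough, all the
functions $ch^r\sum_i\pm\theta_i$ belong to $\Ball^r\subset\Jump$. Here
$G=h^{-s}$, $K=1$ and $d$ is of order $h^{r+s}$, so that
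$e_n(\Jump)\geq cn^{-1/2-r/s}$.

Next take $h$ with $8n\leq h^{-(s-1)}\leq Cn$, and consider the functions
\begin{equation}\label{eq:wiggle}
u\mapsto\ind\Big\{u_s<z+ch^\rho\sum_i\pm\theta_i(u_{-s})\Big\}
\end{equation}
with $z=1/2$. They belong to $\Jump$ for $c$ small enough. The sites are the
columns above the open cubes of side $h$. Here $G=h^{-(s-1)}$, $K=1$ and $d$ is
of order $h^{\rho+s-1}$, so that $e_n(\Jump)\geq cn^{-1/2-\rho/(s-1)}$.

Finally take $K=8n$. Since $M\geq2$, the functions
$\pm\ind\{(z-1)/K\leq u_1<z/K\}$, $1\leq z\leq K$, belong to $\Jump$. Here $G=1$
and $d=1/K$, so that $e_n(\Jump)\geq1/(16n)$.
\end{proof}

When the graphs are at least as smooth as the pieces ($\rho\geq r$), the
exceptional case does not occur and the minimax RMSE is of order
$n^{-1/2-r/s}+n^{-1}$. It is then of the same order as for globally smooth
functions if and only if $r\leq s/2$.

\subsection{Non-adaptive estimators}

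The estimators of \cite{haber1,haber2,cg} and randomised quasi-Monte Carlo rules
choose their points without looking at $f$. The following bound applies to all
of them. Its exponent is familiar from volume estimation with random designs
\cite{kt,gayraud}, and we include the short proof for comparison.

\begin{prop}\label{prop:nonadaptive}
For $n$ large enough, every non-adaptive estimator with $n$ evaluations has a
worst-case RMSE over $\Jump$ of at least $cn^{-1/2-\rho/(2(s-1+\rho))}$.
\end{prop}

\begin{proof}
Consider \eqref{eq:wiggle} with independent uniform signs. Let $z$ be uniform
among the centres of $D$ disjoint half-open intervals of length $2ch^\rho$ in
$[1/4,3/4]$, where $D$ is of order $h^{-\rho}$. The products of these intervals
with the open cubes of side $h$ form $Dh^{-(s-1)}$ disjoint boxes. Choose $h$ so
that their number lies between $2n$ and $Cn$.

Each sign affects $f$ in one box only, and changes $\I(f)$ by an amount of order
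$h^{\rho+s-1}$, that is, of order $1/n$. At least half of all the boxes contain
no evaluation point, and the points are independent of $z$ and of the signs. On
average, at least $h^{-(s-1)}/2$ signs are therefore unobserved. The mean square
error is at least $ch^{-(s-1)}n^{-2}$, which is of order
$n^{-1-\rho/(s-1+\rho)}$.
\end{proof}

If $\rho\leq r$, then $\rho/(2(s-1+\rho))$ is smaller than each of $r/s$,
$\rho/(s-1)$ and $1/2$, so adaptation is necessary. For example, when $s=8$ and
$r=\rho=4$, the minimax rate is $n^{-1}$, while no non-adaptive estimator does
better than $n^{-15/22}$.

\section{Integration of functions with kinks}\label{sec:kinks}

\subsection{Principle}

Let $1\leq m<r$ and $M\geq1$. The class $\Kink=\Kink(r,m,M)$ consists of the
functions $f\in\mathcal{C}^{m-1}([0,1]^s)$ for which there exist
$g_1,\dots,g_M\in\Ball^r$ such that
\[
f(u)\in\{g_1(u),\dots,g_M(u)\}\quad\text{for all }u\in[0,1]^s.
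\]
For $m=1$ these are the continuous selections of non-smooth analysis
\cite{scholtes}. They include all nested maxima and minima of the $g_i$. The sets
$\{g_i=g_j\}$ may be arbitrary closed sets. In particular, the region where a
given piece is active may have infinitely many components, and its boundary may
have positive measure.

It may thus be impossible to describe the switching set economically, and we do
not try to. The position of a switch from $g_i$ to $g_j$ is poorly determined
only where $g_i-g_j$ is flat, and there the kink is weak. A co-area argument
shows that these two effects cancel.

We use the two-stage estimator of Section~\ref{sub:pilot} with $p=m$, and with
$\delta$ given by \eqref{eq:delta}. The following lemma is proved in
Appendix~\ref{app:kinks}.

\begin{lemma}\label{lem:kinks}
The following statements hold.
\begin{enumerate}
\item There is a constant $C_0$, depending only on $s$ and $m$, such that any two
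functions of $\bigcup_{r>m}\bigcup_{M\geq1}\Kink(r,m,M)$ with the same rounded
pilot values differ everywhere by at most $C_0k^{-m}$.
\item There is a constant $C$ such that each fibre $\F$ of $\Kink(r,m,M)$
satisfies $\log N(Ck^{-m}v,\F)\leq Cv^{-s/(r-m)}$ for $v\in[\delta,1]$.
\end{enumerate}
\end{lemma}

\subsection{Error bounds}

\begin{thm}\label{thm:kinks}
Let $s\geq2$, $1\leq m<r$, $M\geq1$ and
\[
R'_n:=n^{-1/2-r/s}+n^{-1-m/s}.
\]
The following holds for all $n$ large enough.
\begin{enumerate}
\item The worst-case RMSE over $\Kink$ of the unbiased two-stage estimator is at
most $CR'_n$ if $r\neq m+s/2$, and at most $C(\log n)^{3/2}R'_n$ if $r=m+s/2$.
\item There is an integer $M_0(s,m)$ such that $e_n(\Kink)\geq cR'_n$ whenever
$r\leq m+s/2$ or $M\geq M_0(s,m)$. One may take $M_0(s,1)=s+2$.
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:kinks}, Theorem~\ref{thm:entropy} applies to each fibre with
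$\omega=Ck^{-m}$ and $\gamma=s/(r-m)$. The RMSE is thus at most
\[
Cn^{-m/s}\big(n^{-1/2-(r-m)/s}+n^{-3/2}+\varepsilon_\gamma(n)\big),
\]
which proves the first part.

Since $\Ball^r\subset\Kink$, the proof of Theorem~\ref{thm:jumps} gives
$e_n(\Kink)\geq cn^{-1/2-r/s}$. This proves the second part when $r\leq m+s/2$.

For the other term we need a compactly supported function
$\Lambda\in\mathcal{C}^{m-1}(\R^s)$ with non-zero integral, which agrees at each
point with one of finitely many polynomials of degree at most $m$. Let $M_0(s,m)$
be the number of these polynomials, zero included. For $m=1$ take
\[
\Lambda(u)=\max\big\{0,\min\{u_1,\dots,u_s,1-u_1-\dots-u_s\}\big\}.
\]
In general, take the box spline with the $s+m$ directions
$(1,t,\dots,t^{s-1})$, $t=1,\dots,s+m$. Any $s$ of these directions are linearly
independent. Such a box spline is compactly supported, has integral one, is
piecewise polynomial of degree at most $m$ with finitely many pieces, and is of
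class $\mathcal{C}^{m-1}$ \cite[Chapter~I]{dbhr}. After an affine change of
variables, we may assume that $\Lambda$ is supported in $(0,1)^s$.

Take $h$ with $1/h$ an integer and $8n\leq h^{-s}\leq Cn$, and let $x$ range over
the lower corners of the cubes of side $h$. If $P$ has degree at most $m$, then
$h^mP((u-x)/h)$ is a fixed linear combination of the terms
$h^{m-|\alpha|}(u-x)^\alpha$, $|\alpha|\leq m$. Its $\mathcal{C}^r$ norm on
$[0,1]^s$ is therefore bounded uniformly in $h$ and $x$. Hence the functions
$\pm ch^m\Lambda((u-x)/h)$ belong to $\Kink$ when $c$ is small and
$M\geq M_0(s,m)$. Lemma~\ref{lem:lower}, with $G=1$, $K=h^{-s}$ and $d$ of order
$h^{m+s}$, gives $e_n(\Kink)\geq cn^{-1-m/s}$.
\end{proof}

For instance, in dimension $s=10$, the maximum of a fixed number of unknown
functions of $\Ball^5$ can be integrated with RMSE $\mathcal{O}(n^{-1})$. This is
also the optimal rate for a single such function.

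\section{Practical details}\label{sec:pract}

\subsection{Variance estimation}

Suppose that $[a_0,b_0]$ contains $f$ and that $n_j\geq2$ for all $j$. Let
$\hat\sigma_j^2$ be the usual unbiased sample variance of the $n_j$ numbers
$V_j(f_{j-1}-f_j)(Y_{j,i})/w_j(Y_{j,i})$. Then $\sum_j\hat\sigma_j^2/n_j$ is
conditionally unbiased for the variance of $\Ih(f)$ given the $X_{j,i}$. Since the
conditional mean of $\Ih(f)$ is constant, it is also unbiased for
$\var(\Ih(f))$, and it comes from a single run. It need not be accurate: it will
usually be zero when $f$ is the indicator of a slab of width much smaller than
$1/n$ and the zero bracket heads each list.

\subsection{Automatic order selection}

The bound \eqref{eq:var} depends on the lists only through the logarithm of a
position. Lists designed for different classes can therefore be merged at little
cost.

\begin{prop}\label{prop:adaptive}
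There is a sequence of unbiased estimators with $n$ evaluations, depending only
on $s$, whose worst-case RMSE over each class $\Jump(r,\rho,M,\kappa)$ is
$\mathcal{O}((\log n)^{3/2}R_n)$. For each $m\geq1$ there is such a sequence,
depending only on $s$ and $m$, whose worst-case RMSE over each class
$\Kink(r,m,M)$ is $\mathcal{O}((\log n)^{3/2}R'_n)$.
\end{prop}

\begin{proof}
For jumps, skip the pilot step and start from $[-1,1]$, with $\omega=2$. We use
the second part of Lemma~\ref{lem:jumps}, so that $\delta=0$ and
$\gamma=\max\{s/r,(s-1)/\rho\}$. It is enough to consider integer values of
$\kappa$. For kinks, the pilot step depends only on $s$, $m$ and $n$. The first
part of Lemma~\ref{lem:kinks} gives an initial bracket that is valid for all $r$
and $M$, with $\omega=2C_0k^{-m}$. Here $\gamma=s/(r-m)$ and $\delta$ is given by
\eqref{eq:delta}.

In both cases there are countably many classes, which we number by $t\geq1$.
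Whenever $2^{-j}\geq C\delta$, class $t$ (or its observed fibre) is covered by
$\exp(C2^{\gamma j})$ brackets of size at most $\omega2^{-j}$. Here $C$, $\gamma$
and $\delta$ depend on $t$. Take $J=\lceil\log_2n\rceil$ and
$n_j=\lfloor n/(5J)\rfloor$, so that at most $n$ evaluations are used for $n$
large. For $j<J$, put the $i$-th bracket of class $t$ in position $2^{t-1}(2i-1)$
of $\mathcal{L}_j$, and fill the unused positions with $[0,0]$.

Fix a class and a function $f$ in it, and write $v=2^{-j}$. If $j<J$ and
$v\geq C\delta$, then $1+\log\nu_j(f)\leq Cv^{-\gamma}$. The $j$-th term of the
sum in \eqref{eq:var} is then at most
\[
CJ^2\,\frac{v^2}{n}\min\Big\{1,\frac{v^{-\gamma}}{n}\Big\}
\leq CJ^2\max\{n^{-1-2/\gamma},n^{-2}\}.
\]
Every other term is at most $CJ(\delta^2/n+n^{-3})$. Summing the $J$ terms and
multiplying by $\omega^2$ gives the result.
\end{proof}

\section{Future work}\label{sec:future}

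As described, the estimators search through lists of exponential length and
integrate the selected envelopes exactly, and we have not implemented them. The
lists come from codes that are local and have a tree structure. It would be
valuable to turn this structure into a method whose arithmetic cost is close to
linear in $n$, as is the case in \cite{cg}.

Two questions on rates remain open. First, our bounds differ by $(\log n)^{3/2}$
in the critical cases of Theorems~\ref{thm:jumps} and~\ref{thm:kinks}. By
Proposition~\ref{prop:sharp}, the entropy exponent alone cannot close this gap.
Second, when $r>m+s/2$, the lower bound of Theorem~\ref{thm:kinks} needs
$M\geq M_0(s,m)$, and the optimal rate may be better for fewer pieces.

\appendix

\section{Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

Choose the sites $Z_i$ and the signs independently and uniformly. The worst-case
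mean square error is at least the average one. By Fubini's theorem, it is enough
to bound the latter for each fixed value of the seed.

Say that group $i$ is \emph{found} if an evaluation point falls in $S_{i,Z_i}$.
Changing the signs of groups that are not found does not change the run. Hence,
given the $Z_i$, the set of found groups and their signs, the output is fixed
while the other signs are independent and uniform. The mean square error is
therefore at least
\begin{equation}\label{eq:unfound}
\sum_id_i^2\,\P(\text{group $i$ is not found}).
\end{equation}

Let $T_i$ be the number of evaluation points in the sites of group $i$. Consider
the auxiliary run in which $f^\circ$ is left unmodified on group $i$, the other
groups being as before. Let $D_i$ be the set of the first
$\lfloor K_i/2\rfloor$ distinct sites of group $i$ that this run enters, or all
of those it enters if there are fewer. Then $D_i$ is independent of $Z_i$.

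The actual run uses the same points as the auxiliary one, up to and including the
point at which group $i$ is found. So if it is found, either $Z_i\in D_i$ or
$T_i>K_i/2$. By Markov's inequality,
\[
\P(\text{group $i$ is found})\leq\frac12+\frac{2\,\E[T_i]}{K_i}.
\]
Inserting this bound in \eqref{eq:unfound} and using $\sum_iT_i\leq n$ proves the
first statement. The second follows because $2n/K\leq G/4$ when $GK\geq8n$.
\qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

We use functions of $u_1$ only. Let $\mathcal{S}$ be a finite set of positive
integers and let $K_j\geq1$ for $j\in\mathcal{S}$. For each $j\in\mathcal{S}$,
split the interval $(2^{-j},2^{1-j}]$ into $G_j:=\lceil2^{\gamma j}\rceil$ equal
groups, and each group into $K_j$ equal sites. Let $\F_n$ consist of the
functions that equal $1$ or $-1$ on one site of each group, and $0$ elsewhere.
Lemma~\ref{lem:lower} applies, with $d=2^{-j}/(G_jK_j)$ for the groups of level
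$j$.

We first bound the entropy, uniformly in $\mathcal{S}$ and in the $K_j$. Fix an
integer $i\geq0$. On $(0,2^{-i}]$, which contains all the levels $j>i$, use the
bracket $[-1,1]$. Now consider a group of level $j\leq i$ and let $b=4^{i-j}$. If
$K_j\leq b$, record the site and the sign, which determines the function on the
group. Otherwise, divide the sites into $b$ blocks of at most $2K_j/b$ sites and
record the block that contains the chosen site. Use $[-1,1]$ on that block and
$[0,0]$ on the rest of the group. Use $[0,0]$ at all the remaining points. The
resulting brackets have size at most
\[
2\cdot2^{-i}+\sum_{j\leq i}4\cdot2^{-j}4^{j-i}\leq10\cdot2^{-i}.
\]
The logarithm of their number is at most
$\sum_{1\leq j\leq i}G_j\log(2\cdot4^{i-j})\leq C2^{\gamma i}$. This gives
\eqref{eq:entropy} with $\omega=2$, $\delta=0$, and $A$ depending only on
$\gamma$.

If $\gamma<2$, take $\mathcal{S}=\{1\}$ and $K_1=8n$. Then $e_n(\F_n)\geq c/n$.

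If $\gamma>2$, take $\mathcal{S}=\{j\}$, where $j$ is the smallest integer with
$G_j\geq8n$, and $K_j=1$. Then
$e_n(\F_n)\geq2^{-j-1}G_j^{-1/2}\geq cn^{-1/2-1/\gamma}$.

If $\gamma=2$, take $\mathcal{S}=\{1,\dots,\ell\}$ with
$\ell=\lfloor(\log_2n)/4\rfloor$. Let $T$ be the power of two in
$[8n/\ell,16n/\ell)$, and let $K_j=T4^{-j}$, which is an integer because
$4^\ell\leq\sqrt n\leq T$. At level $j$ there are $4^j$ groups, each with
$d=2^{-j}/T$ and $d^2/K_j=T^{-3}$. Thus
\[
e_n(\F_n)^2\geq\frac{\ell}{2T^2}-\frac{2n}{T^3}\geq\frac{\ell}{4T^2}
\geq\frac{\ell^3}{1024\,n^2}.
\]
This completes the proof. \qed

\subsection{Coding by Taylor polynomials}\label{app:code}

In the next two proofs we fix one representation of each function of the class,
and attach to it a \emph{code} taken from a finite set. Suppose that any two
functions of $\F$ with the same code satisfy $|f-f'|\leq W$, where $W$ depends
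only on the code. Picking one function $f$ for each code, we obtain brackets
$[f-W,f+W]$, of size $2\I(W)$, that cover $\F$.

The codes are built from the following version of the construction of Kolmogorov
and Tikhomirov \cite{koltik}. Let $g\in\Ball^r$ and let $Q$ be a dyadic cube with
side $h$ and centre $x$. Let $P_Qg$ be the polynomial of degree less than $r$
whose derivative of order $\alpha$ at $x$, for $|\alpha|<r$, is $D^\alpha g(x)$
rounded down to a multiple of $h^{r-|\alpha|}$. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\sup_Q|D^\alpha(g-P_Qg)|\leq Ch^{r-|\alpha|},\qquad|\alpha|\leq r.
\end{equation}

A \emph{tree} is a finite family of dyadic cubes that contains the parent of each
of its members other than $[0,1]^s$. For $Q=[0,1]^s$ there are at most $C$
possible values of $P_Qg$. For any other cube, \eqref{eq:taylor} applied to the
parent shows that the polynomial of the parent determines $D^\alpha g(x)$ up to
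$Ch^{r-|\alpha|}$. This leaves at most $C$ possible values of $P_Qg$. Hence, for
any tree $\mathcal{T}$,
\begin{equation}\label{eq:count}
\#\big\{(P_Qg)_{Q\in\mathcal{T}}:g\in\Ball^r\big\}\leq\exp(C\,\#\mathcal{T}).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:jumps}}\label{app:jumps}

Let $v\in(0,1]$ and let $h$ be the smallest dyadic side with $h\geq v^{1/r}$.
Then $v\leq h$ and $h^r\leq2^rv$.

Apply \eqref{eq:taylor} and \eqref{eq:count} to $\psi/\kappa$, in dimension $s-1$
and with smoothness $\rho$. They show that the set
$\{\|\psi\|_{\mathcal{C}^\rho}\leq\kappa\}$ can be partitioned into at most
$\exp(Cv^{-(s-1)/\rho})$ parts of diameter at most $v$ in the supremum norm. Fix
a representative in each part. The first component of the code of $f$ consists of
the directions $j_i$ and of the representatives $\tilde\psi_i$ of the $\psi_i$.
It determines the set
\[
T:=\bigcup_{i=1}^M\big\{u\in[0,1]^s:|u_{j_i}-\tilde\psi_i(u_{-j_i})|\leq v\big\},
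\]
whose volume is at most $2Mv$. It also determines $\sigma(u)$ for $u\notin T$,
and $\sigma$ is constant on any cube disjoint from $T$.

For the second statement, add to the code the polynomials $P_Qg_\sigma$, for all
$\sigma$ and all dyadic cubes $Q$ of side at least $h$. By \eqref{eq:count} there
are at most $\exp(Cv^{-s/r})$ possibilities. By \eqref{eq:taylor}, two functions
with the same code satisfy $|f-f'|\leq2\cdot\ind_T+Cv$. The integral of this
bound is at most $Cv$, which proves the second statement.

For the first statement, assume that $v\geq\delta$. Then $v\geq k^{-r}$, so that
$h\geq1/k$. Let $\mathcal{T}$ be the tree of dyadic cubes of side at least $h$
that meet $T$. The $\tilde\psi_i$ are Lipschitz and $v\leq h$, so $\mathcal{T}$
contains at most $C(h')^{-(s-1)}$ cubes of each side $h'\geq h$. As $s\geq2$, it
follows that
\[
\#\mathcal{T}\leq Ch^{-(s-1)}\leq Cv^{-(s-1)/r}.
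\]
This time, add to the code the polynomials $P_Qg_\sigma$ for $Q\in\mathcal{T}$
only. The total number of codes is at most
$\exp(Cv^{-(s-1)/\min\{r,\rho\}})$.

Let $f$ and $f'$ belong to the same fibre and have the same code, and let $Q$ be
a dyadic cube of side $h$. If $Q\in\mathcal{T}$, then $|f-f'|\leq Cv$ on
$Q\setminus T$ by \eqref{eq:taylor}. If $Q\notin\mathcal{T}$, then on $Q$ the
function $f-f'$ is a difference of two elements of $\Ball^r$. On each dyadic cube
$q\subset Q$ of side $1/k$ it is thus within $Ck^{-r}$ of a polynomial of degree
less than $r$. Its absolute value on $G_q$ is at most $k^{-s}$. By
\eqref{eq:grid},
\[
\sup_q|f-f'|\leq C(k^{-r}+k^{-s})\leq Cv.
\]
Again $|f-f'|\leq2\cdot\ind_T+Cv$ everywhere, and the first statement follows.
\qed

\subsection{Proof of Lemma~\ref{lem:kinks}}\label{app:kinks}

We use two standard facts about real polynomials of degree at most $r$ in $s$
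variables.
\begin{enumerate}
\item[(A)] Given $b$ such polynomials and a cube, consider the subsets of the
cube on which the sign of each polynomial (positive, negative or zero) is
prescribed. Their total number of connected components is bounded in terms of
$b$, $r$ and $s$ \cite[Chapter~7]{bpr}.
\item[(B)] If a cube is divided into $\ell^s$ equal closed cubes, the zero set of
a non-zero such polynomial meets at most $C\ell^{s-1}$ of them, where $C$ depends
only on $r$ and $s$. Indeed, in a ball of radius $R\geq t$, the $t$-neighbourhood
of the zero set has volume at most $CtR^{s-1}$ \cite{wongkew}.
\end{enumerate}

\paragraph{Step 1: selections.}
Let $f\in\Kink$ and $|\beta|=m-1$, and write $\varphi:=D^\beta f$ and
$\chi_i:=D^\beta g_i$. The finitely many closed sets $\{f=g_i\}$ cover the cube,
so the union of their interiors is dense. On the interior of $\{f=g_i\}$ we have
$\varphi=\chi_i$. By continuity,
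\[
\varphi(u)\in\{\chi_1(u),\dots,\chi_M(u)\}\quad\text{for all }u\in[0,1]^s.
\]

Say that $i$ is active at $u$ if $\varphi(u)=\chi_i(u)$. By continuity, an index
that is active at a point $u'$ close enough to $u$ is also active at $u$. Hence
$|\varphi(u')-\varphi(u)|\leq s\|u'-u\|_\infty$ for all $u'$ near $u$. Since this
holds at every point of a convex set, $\varphi$ is $s$-Lipschitz for the maximum
norm, whatever the value of $M$.

We also need the following observation. If a continuous function $\xi$ agrees, at
each point of a segment $E$, with one of the bounded functions $\xi_i$, $i\in S$,
then
\begin{equation}\label{eq:osc}
\osc_E\xi\leq\sum_{i\in S}\osc_E\xi_i.
\end{equation}
This holds because $\xi(E)$ is an interval contained in
$\bigcup_{i\in S}\xi_i(E)$.

\paragraph{Step 2: from oscillations to values.}
Let $f,f'\in\mathcal{C}^{m-1}([0,1]^s)$ have the same rounded pilot values, and
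let $q$ be a dyadic cube of side $1/k$. On $q$, the function $f-f'$ differs from
its Taylor polynomial of degree $m-1$ at the centre by at most
$Ck^{1-m}\max_{|\beta|=m-1}\osc_qD^\beta(f-f')$. By \eqref{eq:grid} with $p=m$,
\begin{equation}\label{eq:values}
\sup_q|f-f'|\leq C\Big(k^{1-m}\max_{|\beta|=m-1}\osc_qD^\beta(f-f')+k^{-m-s}\Big),
\end{equation}
where $C$ depends only on $s$ and $m$. For functions as in the first statement of
the lemma, Step~1 bounds the oscillation by $2s/k$. This proves that statement.

\paragraph{Step 3: the code.}
Let $v\in[\delta,1]$ and let $h$ be the smallest dyadic side with
$h\geq v^{1/(r-m)}$. Then $h\geq1/k$ and $h^{r-m}\leq Cv$. The first component of
the code of $f$ consists of the polynomials $P_Qg_i$, for all $i$ and all dyadic
cubes of side at least $h$. By \eqref{eq:count} it takes at most $\exp(Ch^{-s})$
values.

Fix a dyadic cube $Q$ of side $h$ and $\beta$ with $|\beta|=m-1$. Let $\varphi$
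and $\chi_i$ be as in Step~1, and let $p_i:=D^\beta P_Qg_i$. By
\eqref{eq:taylor}, on $Q$,
\begin{equation}\label{eq:eta}
|\chi_i-p_i|\leq\eta:=Ch^{r-m+1},\qquad
\|\nabla(\chi_i-p_i)\|_\infty\leq Ch^{r-m}.
\end{equation}
Call \emph{cells} the connected components of the subsets of $Q$ on which the
signs of all the polynomials $p_i-p_j\pm2\eta$ are prescribed. They partition
$Q$ and are determined by the first component of the code. By (A) there are at
most $C$ of them.

To each cell attach the graph on $\{1,\dots,M\}$ in which $i$ and $j$ are joined
when $|p_i-p_j|\leq2\eta$ on the cell. If $i$ and $j$ are not joined, then
$|p_i-p_j|>2\eta$ throughout the cell, so $\chi_i\neq\chi_j$ there by
\eqref{eq:eta}. For each connected component $S$ of the graph, consider the
points of the cell at which some index of $S$ is active. These sets are
relatively closed and pairwise disjoint, and they cover the cell. As the cell is
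connected, one of them is the whole cell.

The second component of the code records this set $S$, for every $Q$, $\beta$ and
cell. The total number of codes is at most
$\exp(Ch^{-s})\leq\exp(Cv^{-s/(r-m)})$.

\paragraph{Step 4: functions with the same code.}
Keep $Q$ and $\beta$ fixed. For a dyadic cube $q\subset Q$ of side $1/k$, define
\[
\lambda_{q,\beta}:=\sum_{i<j}\mathrm{length}\big((p_i-p_j)(q)\cap[-2\eta,2\eta]\big).
\]
This number depends only on the code. Let $f$ and $f'$ have the same code, and
write $\varphi':=D^\beta f'$.

Consider any segment in $q$. Along it, each polynomial $p_i-p_j\pm2\eta$ either
vanishes identically or has at most $r$ zeros. The segment therefore splits into
at most $C$ points and open segments, each contained in a single cell. Let $E$ be
one of these open segments, let $S$ be the set recorded for its cell, and let
$i_0:=\min S$.

If $i$ and $j$ are joined in the graph of this cell, then $(p_i-p_j)(E)$ is an
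interval contained in $(p_i-p_j)(q)\cap[-2\eta,2\eta]$. Summing along a simple
path of the graph gives $\osc_E(p_i-p_{i_0})\leq\lambda_{q,\beta}$ for all
$i\in S$. By \eqref{eq:eta} we also have $\osc_E(\chi_i-p_i)\leq Ch^{r-m}/k$. At
each point of $E$, the function $\varphi-p_{i_0}$ agrees with one of the
functions $\chi_i-p_{i_0}$, $i\in S$. Hence \eqref{eq:osc} gives
\[
\osc_E(\varphi-p_{i_0})\leq M\big(Ch^{r-m}/k+\lambda_{q,\beta}\big).
\]
The same bound holds for $\varphi'-p_{i_0}$, with the same polynomial $p_{i_0}$.
We subtract, and add over the open segments using the continuity of
$\varphi-\varphi'$. Since the segment in $q$ was arbitrary,
\[
\osc_q(\varphi-\varphi')\leq C\big(h^{r-m}/k+\lambda_{q,\beta}\big).
\]
If in addition $f$ and $f'$ belong to the same fibre, \eqref{eq:values} yields
\begin{equation}\label{eq:W}
\sup_q|f-f'|\leq W_q:=C\Big(k^{-m}h^{r-m}
+k^{1-m}\sum_{|\beta|=m-1}\lambda_{q,\beta}+k^{-m-s}\Big).
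\end{equation}

\paragraph{Step 5: size of the brackets.}
A pair $(i,j)$ for which $p_i-p_j$ is constant contributes nothing to
$\lambda_{q,\beta}$. For any other pair, (B) gives
\begin{align*}
\sum_{q\subset Q}\mathrm{length}\big((p_i-p_j)(q)\cap[-2\eta,2\eta]\big)
&=\int_{-2\eta}^{2\eta}\#\{q\subset Q:t\in(p_i-p_j)(q)\}\,\mathrm{d}t\\
&\leq C\eta\,(hk)^{s-1}.
\end{align*}
Summing over the pairs, over $\beta$ and over the $h^{-s}$ cubes $Q$, we obtain
\[
k^{-s}\sum_q\sum_{|\beta|=m-1}\lambda_{q,\beta}
\leq Ck^{-s}h^{-s}h^{r-m+1}(hk)^{s-1}=Ch^{r-m}/k.
\]
Let $W:=\sum_qW_q\ind_q$. By \eqref{eq:W} and the last display,
\[
\I(W)\leq Ck^{-m}(h^{r-m}+k^{-s})\leq Ck^{-m}v,
\]
where we used $v\geq\delta\geq k^{-s}$. Together with the count of codes in
Step~3 and the remark at the start of Appendix~\ref{app:code}, this proves the
second statement. \qed

\end{document}
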